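# In some shallow analytic neural network optimization landscapes, no width produces a local minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Dereich proved that, for a universal Gaussian target function, the mean squared error of a shallow analytic network has an efficient local minimum with positive probability. We show that this probability can be arbitrarily small, even if all widths are tried. For the activations erf and arctan and one-dimensional inputs, we exhibit a convex cone of targets for which every critical point is a strict saddle with constant response. This holds at every width and for every input distribution with infinite compact support. Some universal Gaussian targets lie in the cone, up to sign, with probability arbitrarily close to one. At a fixed width, every Gaussian target with full support among sufficiently smooth functions has no local minimum with positive probability. For erf and Gaussian inputs, the classification of critical points extends to ridge targets in every dimension. In all these landscapes, gradient flow diverges from almost every initialization.

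**Key words and phrases.** Shallow network, analytic activation, critical points, sign changes, nodal domains, gradient flow

## 1 Introduction

Convergence rates for the training of neural networks are usually derived for a scheme that has reached a local minimum with a strongly convex neighborhood. Benning and Dereich (2025), henceforth [BD], justify the second half of this assumption. For sigmoid and tanh, and a Gaussian random target, they show that the cost is almost surely Morse on the *efficient* parameters, those whose response needs all of the neurons. For general analytic activations, they show under a linear independence condition that efficient local minima exist with positive probability. It is natural to hope that such minima exist almost surely, or at least with high probability once the width is chosen well.

*Global* minima are known to be absent for some targets. Petersen, Raslan and Voigtlaender (2021) show that the set of responses is not closed. Lim, Michałek and Qi (2022) find open sets of labels without a best approximation. Gallon, Jentzen and Lindner (2022) give polynomial targets without a global minimizer, for arctan among other activations. Kranz et al. (2025) prove that gradient flow diverges for nonlinear polynomial targets if the initial cost is small enough, and their experiments suggest that the restriction is unnecessary. Martinelli et al. (2025) frequently observe divergence for Gaussian process targets. None of these results excludes local minima.

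Complete lists of critical points are known for affine targets and (piecewise) polynomial activations. Cheridito, Jentzen and Rossmannek (2022) treat the ReLU, leaky ReLU and quadratic cases, and Ibragimov, Mukhammadiev and Salimova (2026) the cubic case. Zimmermann et al. (2026) bound the number of distinct neurons at critical points of planar ReLU networks with positive outer weights.

We determine all critical points for two analytic sigmoidal activations, at all widths, for a class of targets large enough to carry almost all the mass of a universal Gaussian law. We know of no earlier classification at all widths for a sigmoidal activation.

**Definition 1.1 (Shallow network, cost).** A parameter of width $n$ is a tuple $\theta=(c,(a_j,w_j,b_j)_{j\le n})$ with $c,a_j,b_j\in\mathbb R$ and $w_j\in\mathbb R^d$. Its *response* is
$$\Psi_\theta(x)=c+\sum_{j=1}^n a_j\psi(z_j(x)),\qquad z_j(x)=w_j\cdot x+b_j .$$
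It is *efficient* if all $a_j\ne0$, all $w_j\ne0$, and $(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\ne j$. For an input distribution $\mu$ and a target $f\in L^2(\mu)$, the *cost* is
$$J_n(\theta)=\|\Psi_\theta-f\|^2,$$
with the norm and inner product of $L^2(\mu)$. Up to a constant, this is the unregularized mean squared error of any regression problem with $\mathbb E[Y\mid X]=f(X)$.

**Definition 1.2 (Univariate setting).** In the *univariate setting*, $d=1$, the support of $\mu$ is compact, and $\psi$ is $\arctan$ or $\operatorname{erf}(z)=\frac2{\sqrt\pi}\int_0^ze^{-u^2}du$. We say that $J_n$ has *only trivial saddles* if

- its critical points are exactly the parameters with $a_j=w_j=0$ for all $j$ and $c=\int f\,d\mu$, and
- each of them is a strict saddle, that is, its Hessian has a negative eigenvalue.

Such a landscape has no local minimum and no efficient critical point.

**Definition 1.3 (Target cones).** For an open interval $I$, let $\mathcal C_\psi(I)$ consist of the functions $f$ on $I$ with
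$$f'(x)=\int\kappa(s,x)\,\nu(ds)<\infty\qquad(x\in I)$$
for some positive measure $\nu\neq0$. Here

- $\kappa(s,x)=e^{sx}$ for $\psi=\operatorname{erf}$;
- $\kappa(s,x)=(1-sx)^{-1}$ for $\psi=\arctan$, with $\nu$ concentrated on $\{s: sx<1\text{ for all }x\in I\}$.

Since $(1-sx)^{-1}=\int_0^\infty e^{-\lambda}e^{\lambda sx}d\lambda$, we have $\mathcal C_{\arctan}(I)\subseteq\mathcal C_{\operatorname{erf}}(I)$. Both cones contain the increasing affine functions and, for $I=(-1,\infty)$, the function $\log(1+x)$. The larger one also contains $e^x$ and $\sinh x$.

**Theorem 1.4 (No local minimum at any width).** *In the univariate setting, let $\operatorname{supp}\mu\subset I$, and let $f$ or $-f$ belong to $\mathcal C_\psi(I)$. Then $J_n$ has only trivial saddles for every $n\ge1$ such that $\operatorname{supp}\mu$ has at least $2n+2$ points.*

Our main result is that this behavior is not confined to a null set of targets. Restricting the inputs to $[-1,1]$ is only a normalization.

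**Theorem 1.5 (Random targets without local minima).** *In the univariate setting, let $\operatorname{supp}\mu$ be an infinite subset of $[-1,1]$.*

1. *For every $\varepsilon>0$ there is a centered Gaussian target with analytic paths and full support in every $C^k[-1,1]$ such that*
$$\mathbb P\bigl(J_n\text{ has only trivial saddles for all }n\ge1\bigr)\ge1-\varepsilon .$$
*Its law depends on neither $\mu$ nor $\psi$.*
2. *For every $n\ge1$ there is a non-empty open set of targets in $C^{2n+1}[-1,1]$ for which $J_n$ has only trivial saddles. Every Gaussian target with full support in this space satisfies*
$$0<\mathbb P(J_n\text{ has a local minimum})<1 .$$

The targets in part 1 satisfy the hypotheses of the existence theorem [BD, Theorem 5.1]. Its conclusion therefore admits no positive lower bound that is uniform in the law of the target. The same theorem rules out $\varepsilon=0$, so part 1 is best possible. Part 2 applies, for instance, to the squared exponential covariance kernel.

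**Theorem 1.6 (Gaussian inputs in any dimension).** *Let $\psi=\operatorname{erf}$, $\mu=\mathcal N(0,I_d)$ and $f(x)=F(x_1)\in L^2(\mu)$, where $F$ or $-F$ belongs to $\mathcal C_{\operatorname{erf}}(\mathbb R)$. For every $n\ge1$, the critical points of $J_n$ are exactly the parameters with $a_j=w_{j,1}=0$ for all $j$ and $c=\int f\,d\mu$. All of them are strict saddles.*

**Corollary 1.7 (Divergence of gradient flow).** *Let $J_n$ be as in Theorem 1.6, or let it have only trivial saddles in the univariate setting. Then the solution of $\dot\theta=-\nabla J_n(\theta)$ satisfies $|\theta(t)|\to\infty$ for Lebesgue almost every $\theta(0)$, and for every $\theta(0)$ with $J_n(\theta(0))<\operatorname{Var}_\mu(f)$.*

**Remark 1.8 (Scope).** The general Morse theorem [BD, Theorem 2.2] requires a linear independence of $\psi$, $\psi'$ and $\psi''$ over polynomials. For erf and arctan this fails at every parameter, because
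$$\operatorname{erf}''+2z\operatorname{erf}'=0,\qquad(1+z^2)\arctan''+2z\arctan'=0. \tag{1}$$
These two identities underlie our proofs. The Morse property itself survives (Section 6), but on the event in Theorem 1.5(1) it holds only because there is no efficient critical point. For sigmoid and tanh we obtain Theorems 1.4 and 1.5 only at width one (Remark 4.2). We leave open larger widths for these two activations, and the analogue of Theorem 1.5 for $d\ge2$.

**Outline.** Section 2 shows that a critical response with $m\ge1$ distinct neurons meets the target at least $2m+2$ times. Section 3 shows that our targets can be met at most $2m+1$ times. Comparing such counts is a classical method in nonlinear approximation (Braess, 1986). Section 4 combines the two bounds, Section 5 treats random targets, and Section 6 proves the Morse property.

## 2 Critical responses meet the target many times

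In this section we prove the lower bound. It does not use any structure of the target.

**Proposition 2.1 (Zeros of the residual).** *Let $\psi\in\{\operatorname{erf},\arctan\}$ and $m\ge1$. Let $z_j(x)=w_jx+b_j$, $j\le m$, be non-constant and pairwise distinct up to sign. Let $\mu$ be a probability measure concentrated on an interval $K$, with compact support if $\psi=\arctan$. Let $r$ be continuous on $K$, $\mu$-integrable, and not $\mu$-almost everywhere zero. If $r$ is orthogonal to*
$$1,\qquad\psi(z_j),\qquad\psi'(z_j),\qquad x\psi'(z_j)\qquad(j\le m), \tag{2}$$
*then $r$ has at least $2m+2$ distinct zeros in $K$.*

We regard $\int\psi(z)\,r\,d\mu$ as a function of the position and scale of a test neuron $z$. It solves the heat equation for erf and the Laplace equation for arctan. By (2), each neuron is a point where this function vanishes together with its gradient. We show that each such point accounts for two zeros of $r$.

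Throughout the section, $\sigma=r\mu$ and $t_j=-b_j/w_j$. We assume that $r$ has finitely many zeros $x_1<\dots<x_k$ in $K$, and we have to prove $k\ge2m+2$. Note that $\sigma\ne0$ and $\sigma(\mathbb R)=0$.

### 2.1 Sign changes

For a locally finite signed measure $\lambda$, let $S(\lambda)$ be the least degree of a non-zero real polynomial $P$ with $P\lambda\ge0$, or $\infty$ if there is none. We identify functions with the corresponding Lebesgue densities. Two facts are immediate:

- Adding an atom at $s_0$ increases $S$ by at most two, since $P$ can be multiplied by $(s-s_0)^2$.
- If $g$ is continuous on an interval, has finitely many zeros, and $\lambda\ge0$ lives on that interval, then $S(g\lambda)$ is at most the number of sign changes of $g$. In particular $S(\sigma)\le k$.

Let $Z(g)$ be the number of zeros of an analytic function $g$, counted with multiplicity. Let $\gamma_\tau$ be the centered Gaussian density of variance $\tau$, and write $\mathcal L\lambda(x)=\int e^{sx}\lambda(ds)$. The next lemma is classical (see Karlin, 1968).

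**Lemma 2.2 (Descartes–Laguerre rule).** *Let $\lambda\ne0$ and $S(\lambda)<\infty$.*

1. *If $\mathcal L\lambda$ converges absolutely on an open interval, then $Z(\mathcal L\lambda)\le S(\lambda)$ on that interval.*
2. *If $\int e^{-\epsilon s^2}|\lambda|(ds)<\infty$ for all $\epsilon>0$, then $S(\lambda*\gamma_\tau)\le Z(\lambda*\gamma_\tau)\le S(\lambda)$ for all $\tau>0$. In particular $\lambda*\gamma_\tau\ne0$.*

*Proof.* Take $P$ of least degree. It has only real roots, since a positive factor could be dropped. Moreover $P\lambda\ne0$. Otherwise $\lambda$ would consist of at most $\deg P$ atoms, and a polynomial vanishing at all but one of them would have smaller degree.

With $D=d/dx$ we therefore have $P(D)\mathcal L\lambda=\mathcal L(P\lambda)>0$. By Rolle's theorem, each factor $D-s=e^{sx}De^{-sx}$ of $P(D)$ removes at most one zero. This proves part 1. Part 2 follows from
$$(\lambda*\gamma_\tau)(t)=\gamma_\tau(t)\,\mathcal L\bigl(e^{-s^2/2\tau}\lambda\bigr)(t/\tau).\qquad\square$$

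### 2.2 Proof of Proposition 2.1 for erf

Define the bounded analytic functions
$$g_\tau(t)=\int\operatorname{erf}\Bigl(\frac{x-t}{\sqrt{2\tau}}\Bigr)\sigma(dx).$$
Then $g_\tau'=-2\,\sigma*\gamma_\tau$, and $g_{\tau'}=g_\tau*\gamma_{\tau'-\tau}$ for $\tau'>\tau$. Lemma 2.2 gives $Z(g_\tau')\le k$. Since $\sigma(\mathbb R)=0$, the function $g_\tau$ tends to zero at both $\pm\infty$. Rolle's theorem thus yields $Z(g_\tau)\le k-1$.

Put $\tau_j=1/(2w_j^2)$, so that $z_j=\pm(x-t_j)/\sqrt{2\tau_j}$. The pairs $(t_j,\tau_j)$ are distinct. The numbers $g_{\tau_j}(t_j)$, $g_{\tau_j}'(t_j)$ and $g_{\tau_j}''(t_j)$ are multiples of the $\sigma$-integrals of $\psi(z_j)$, $\psi'(z_j)$ and $(x-t_j)\psi'(z_j)$. Hence $t_j$ is a zero of $g_{\tau_j}$ of multiplicity at least three.

Let $\eta_1<\dots<\eta_L$ be the distinct values among the $\tau_j$, with $\eta_l$ occurring $m_l$ times. A zero of multiplicity at least three contributes at least three to $Z$ and at most one sign change. Lemma 2.2 therefore gives
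$$Z(g_{\eta_{l+1}})\le S(g_{\eta_l})\le Z(g_{\eta_l})-2m_l\qquad(l<L).$$
Also $Z(g_{\eta_L})\ge3m_L\ge2m_L+1$. Summing, we obtain $k-1\ge Z(g_{\eta_1})\ge2m+1$. $\square$

### 2.3 Proof of Proposition 2.1 for arctan

The function $Q(t)=\sigma((t,\infty))$ is bounded, compactly supported and non-zero. On the half-plane $\mathbb H=\{(t,y):y>0\}$ define
$$V(t,y)=\int\arctan\Bigl(\frac{x-t}y\Bigr)\sigma(dx)=\int\frac{y}{(u-t)^2+y^2}\,Q(u)\,du .$$
The second equality follows from Fubini's theorem and $\sigma(\mathbb R)=0$. Thus $V$ is the Poisson integral of $\pi Q$. It is bounded, harmonic and non-zero, and it tends to zero at infinity. By (2),
$$V(p_j)=0,\qquad\nabla V(p_j)=0$$
at the $m$ distinct points $p_j=(t_j,1/|w_j|)$.

Let $N$ be the number of *nodal domains*, the components of $\{V\neq0\}$. We show that $2m+2\le N\le k$. The use of Euler's formula below is standard in the study of nodal sets (see, e.g., Hoffmann-Ostenhof, Michor and Nadirashvili, 1999).

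**Every nodal domain contains a half-disc centered at some $x_i$.** The measure $\sigma$ has no atom at any $x_i$, and it has constant sign on each of the $k+1$ intervals that these points determine. So $Q$ is continuous at each $x_i$ and monotone on the closure of each of these intervals.

Let $A$ be a component of $\{Q>0\}$ or of $\{Q<0\}$. Start in $A$ and move in the direction in which $|Q|$ does not decrease. Since $Q$ vanishes near $\pm\infty$, we reach some $x_i$, and it lies in the interior of $A$. In particular there are only finitely many components $A$.

By piecewise monotonicity, $Q$ is locally bounded away from zero in the interior of $A$. Hence $V$ has the sign of $Q$ on a small half-disc around each interior point of $A$. The union of these half-discs is connected, so it lies in a single nodal domain $\Omega_A$.

Suppose that a nodal domain $\Omega$ differs from all $\Omega_A$. Then $\partial\Omega$ contains no interior point of any $A$. Consequently $V$ tends to zero at every boundary point of $\Omega$, except possibly at the finitely many endpoints of the intervals $A$. By Lindelöf's maximum principle (Garnett and Marshall, 2005, Lemma I.1.1), a bounded harmonic function with this property vanishes on $\Omega$, a contradiction.

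This proves the claim. Different domains require different points $x_i$, so $N\le k$.

**Every $p_j$ is adjacent to four different nodal domains.** In a local conformal coordinate centered at $p_j$ we have $V=\operatorname{Im}\zeta^\ell$ with $\ell\ge2$. So $p_j$ is surrounded by $2\ell\ge4$ sectors of alternating sign. Choose four consecutive ones.

Suppose that the first and third lie in the same domain $\Omega$, say with $V>0$. Then $\Omega\cup\{p_j\}$ contains a Jordan curve that passes through $p_j$ along these two sectors. By the maximum principle, $V>0$ inside the curve. But near $p_j$ the inside contains the second or the fourth sector, where $V<0$. The same argument separates the second sector from the fourth.

**Counting.** Fix a point $o$ in the lower half-plane. Inside each nodal domain, draw a tree that reaches

- each $p_j$ having a chosen sector in that domain, through this sector, and
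- one point $x_i$, through a half-disc contained in the domain.

Join these points $x_i$ to $o$ by segments, and contract each tree to a single vertex. The result is a simple planar bipartite graph, with the $N$ domains on one side and $p_1,\dots,p_m,o$ on the other. It has $4m+N$ edges. Euler's formula bounds the number of edges of such a graph by twice the number of vertices minus four. Hence
$$4m+N\le2(N+m+1)-4,$$
that is, $N\ge2m+2$. $\square$

## 3 Targets that cannot be met many times

In this section we prove the upper bound and show that it is stable under perturbation.

**Definition 3.1 (Few crossings).** A continuous function $f$ on an interval $K$ has *few crossings up to width $n$* if $\Psi-f$ has at most $2m+1$ distinct zeros in $K$ for every $0\le m\le n$ and every response $\Psi$ of width $m$.

**Proposition 3.2 (Zeros for targets in the cone).** *If $f\in\mathcal C_\psi(I)$ and $\Psi$ is a response of width $m\ge0$, then $f'-\Psi'$ has at most $2m$ zeros in $I$. By Rolle's theorem, $f$ and $-f$ have few crossings up to every width.*

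For erf we adapt the argument by which Kalai, Moitra and Valiant (2010) bound the number of zeros of a linear combination of Gaussians.

*Proof.* We may discard neurons with $w_j=0$. The case $m=0$ is clear, since $f'>0$.

**The activation erf.** Write
$$\Psi'(x)=\sum_{j=1}^mA_je^{s_jx-\beta_jx^2},\qquad0<\beta_1\le\dots\le\beta_m,$$
where $\beta_j=w_j^2$. Put $\beta_0=0$, $\nu_0=\nu$ and $\gamma_0=\delta_0$, and define
$$\nu_j=\nu_{j-1}*\gamma_{2(\beta_j-\beta_{j-1})}-A_j\delta_{s_j}.$$
Since $\mathcal L\gamma_{2\beta}(x)=e^{\beta x^2}$, induction shows that $\mathcal L\nu_j$ converges absolutely on $I$ and
$$e^{-\beta_jx^2}\mathcal L\nu_j(x)=f'(x)-\sum_{i\le j}A_ie^{s_ix-\beta_ix^2}.$$
By Lemma 2.2(2), convolution neither increases $S$ nor annihilates a measure. Adding an atom increases $S$ by at most two and leaves the absolutely continuous part unchanged. As $\beta_1>0$, it follows inductively that for $j\ge1$ the measure $\nu_j$ has a non-zero absolutely continuous part and $S(\nu_j)\le2j$. Now apply Lemma 2.2(1) to $\nu_m$.

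**The activation arctan.** Here $\Psi'=p/q$ with $q=\prod_j(1+z_j^2)$ and $\deg p\le2m-2$. For $s\neq0$, the function $q(x)/(1-sx)$ differs from $q(1/s)/(1-sx)$ by a polynomial of degree less than $2m$. Consequently
$$\frac{d^{2m}}{dx^{2m}}\bigl(q(f'-\Psi')\bigr)=(2m)!\int\frac{\prod_j\bigl(s^2+(w_j+b_js)^2\bigr)}{(1-sx)^{2m+1}}\,\nu(ds)>0 .$$
The integrand is also correct at $s=0$. Differentiation under the integral is justified by $|s|/(1-sx)\le1/\operatorname{dist}(x,\mathbb R\setminus I)$. Rolle's theorem gives the claim. $\square$

**Lemma 3.3 (Stability).** *For every $n\ge1$, some open ball in $C^{2n+1}[-1,1]$ consists of functions with few crossings up to width $n$.*

*Proof.* Let $I=(-2,2)$, and put $s_i=i/(4n)$ and $\varphi_i=\kappa(s_i,\cdot)$ for $0\le i\le2n$. Choose $f_0$ with $f_0'=\sum_i\varphi_i$.

We first record an interpolation bound. Let $m\le n$ and $g\in C^{2n}[-1,1]$. At any $2m+1$ distinct points of $[-1,1]$, the function $g$ can be interpolated by a sum $\sum_{i=0}^{2m}\lambda_i\varphi_i$ with
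$$\max_i|\lambda_i|\le C\|g\|_{C^{2n}},$$
where $C$ depends only on $n$. Indeed, for erf these sums are the polynomials of degree at most $2m$ in $e^{x/(4n)}$. For arctan they are the polynomials of degree at most $2m$ in $x$, divided by $\prod_{i\le2m}(1-s_ix)$. In both cases the bound follows from Newton's interpolation formula, because divided differences are bounded by derivatives.

Now let $\|f-f_0\|_{C^{2n+1}}<1/C$, and suppose that $\Psi-f$ has $2m+2$ zeros for some response of width $m\le n$. Then $\Psi'=f'$ at $2m+1$ distinct points. Interpolate $g=f'-f_0'$ at these points, and choose $h$ with
$$h'=f_0'+\sum_{i=0}^{2m}\lambda_i\varphi_i .$$
Since all $|\lambda_i|<1$, we have $h\in\mathcal C_\psi(I)$. But $h'-\Psi'$ has $2m+1$ zeros, contradicting Proposition 3.2. $\square$

## 4 Characterization of the critical points

We now combine the two bounds. Theorem 1.4 is an immediate consequence of Proposition 3.2 and the following statement.

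**Proposition 4.1 (Few crossings leave only trivial saddles).** *Assume the univariate setting, or let $\psi=\operatorname{erf}$ and $\mu=\mathcal N(0,1)$. Suppose that $\operatorname{supp}\mu$ has at least $2n+2$ points and lies in an interval $K$ on which $f\in L^2(\mu)$ has few crossings up to width $n$. Then $J_n$ has only trivial saddles.*

*Proof.* With $r=\Psi_\theta-f$, the parameter $\theta$ is critical if and only if, for all $j$,
$$\langle r,1\rangle=\langle r,\psi(z_j)\rangle=a_j\langle r,\psi'(z_j)\rangle=a_j\langle r,x\psi'(z_j)\rangle=0. \tag{3}$$

**The response is constant.** Let $\theta$ be critical. Absorb the neurons with $w_j=0$ into $c$. Merge neurons whose $z_j$ agree up to sign, which is possible because $\psi$ is odd, and discard those whose merged outer weight is zero. This writes $\Psi_\theta$ as an efficient response of width $m\le n$.

Each remaining neuron agrees up to sign with an original one that has $a_j\ne0$. Hence $r$ is orthogonal to the functions (2). Furthermore $r$ has at most $2m+1$ zeros in $K$, so it does not vanish on all of $\operatorname{supp}\mu$. For $m\ge1$ this contradicts Proposition 2.1. Thus $\Psi_\theta$ is constant, and (3) shows that it equals $\int f\,d\mu$.

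**The parameter is trivial.** The case $m=0$ of Definition 3.1 says that $f$ is injective, so it is strictly monotone. Two strictly monotone functions have non-zero covariance under $\mu$. Therefore
$$0=\langle r,\psi(z_j)\rangle=-\operatorname{Cov}_\mu(f,\psi(z_j))$$
forces $w_j=0$. The last condition in (3) then reads $a_j\psi'(b_j)\operatorname{Cov}_\mu(f,x)=0$, and forces $a_j=0$. Conversely, every parameter with $a_j=w_j=0$ for all $j$ and $c=\int f\,d\mu$ satisfies (3).

**The Hessian is indefinite.** At such a parameter,
$$\partial_{w_1}^2J_n=0,\qquad\partial_{a_1}\partial_{w_1}J_n=-2\psi'(b_1)\operatorname{Cov}_\mu(f,x)\ne0 .$$
So the Hessian has a negative principal minor of order two, and hence a negative eigenvalue. $\square$

**Remark 4.2 (Sigmoid and tanh at width one).** For $\psi=\tanh$, hence also for sigmoid, the results of Sections 2 and 3 hold at width one with the cone $\mathcal C_{\operatorname{erf}}(I)$ and compact support. Theorems 1.4 and 1.5 follow for $n=1$.

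For Proposition 3.2, note that $\log f'$ is convex while $\log\psi'(z_1)$ is strictly concave. So $f'-\Psi'$ has at most two zeros.

For Proposition 2.1, take $K$ compact and let $T\ne0$ be a linear combination of the four functions (2). Then $T'/\psi'(z_1)$ is a linear combination of $1$, $t$ and $t\operatorname{artanh}t$, where $t=\tanh z_1$. The last function has positive second derivative, so $T$ has at most three zeros, counted with multiplicity. Any three simple zeros can therefore be prescribed. If $r$ had at most three zeros in $K$, we could place zeros of $T$ at the sign changes of $r$ and the remaining ones outside $K$. This would give $\langle r,T\rangle\ne0$.

### 4.1 Proof of Theorem 1.6

Write $x=(x_1,y)$ and $w_j=(w_{j,1},u_j)$, and let $\mathcal A=\Delta_y-y\cdot\nabla_y$ be the Ornstein–Uhlenbeck operator in $y$. By (1),
$$\mathcal A\Psi_\theta=-\sum_ja_j\bigl(2|u_j|^2z_j+u_j\cdot y\bigr)\psi'(z_j).$$
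This is a linear combination of the derivatives of $\Psi_\theta$ with respect to the inner weights and biases. At a critical point it is therefore orthogonal to $r=\Psi_\theta-f$. Since $f$ does not depend on $y$, Gaussian integration by parts gives
$$0=\langle\Psi_\theta-f,\mathcal A\Psi_\theta\rangle=-\|\nabla_y\Psi_\theta\|^2 .$$
Thus $\Psi_\theta$ and $r$ depend on $x_1$ only.

Put $\rho_j=(1+2|u_j|^2)^{-1/2}$. Averaging over $y$ gives, for $\alpha\in\mathbb R$,
$$\mathbb E\,\psi(\alpha+u_j\cdot y)=\psi(\rho_j\alpha),\qquad\mathbb E\,\psi'(\alpha+u_j\cdot y)=\rho_j\psi'(\rho_j\alpha).$$
Hence $\Psi_\theta(x)=\Psi_{\bar\theta}(x_1)$ for the univariate parameter $\bar\theta=(c,(a_j,\rho_jw_{j,1},\rho_jb_j)_j)$. By the same identities, the vanishing of the derivatives of $J_n$ in $c,a_j,b_j,w_{j,1}$ is exactly condition (3) for $\bar\theta$, $F$ and $\mathcal N(0,1)$. Propositions 3.2 and 4.1 yield $a_j=w_{j,1}=0$ and $c=\int f\,d\mu$.

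Conversely, these parameters are critical because $x_1$ and $y$ are independent. At each of them, $\partial_{w_{1,1}}^2J_n=0$ and
$$\partial_{a_1}\partial_{w_{1,1}}J_n=-2\operatorname{Cov}(F,x_1)\,\mathbb E\,\psi'(u_1\cdot y+b_1)\neq0 .$$
So they are strict saddles. $\square$

### 4.2 Proof of Corollary 1.7

The cost is real analytic. For compact support this holds because $\psi$ is holomorphic in a strip. For Gaussian inputs it follows from
$$|\operatorname{erf}\zeta|\le1+2|\operatorname{Im}\zeta|\,e^{(\operatorname{Im}\zeta)^2},$$
which provides an integrable majorant for parameters with small imaginary part.

The flow exists for all positive times, since $\int_0^t|\dot\theta|^2\le J_n(\theta(0))$. A gradient flow trajectory of an analytic function either converges or tends to infinity in norm (Absil, Mahony and Andrews, 2005, Theorem 2.2). A limit is a critical point, hence a strict saddle of cost $\operatorname{Var}_\mu(f)$. This excludes convergence when $J_n(\theta(0))<\operatorname{Var}_\mu(f)$.

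The time-one map of the flow is $C^1$ with everywhere invertible derivative. At a strict saddle this derivative is $\exp(-\nabla^2J_n)$, which has an eigenvalue greater than one. For such a map, the initial points whose iterates converge to a fixed point of this kind form a Lebesgue null set (Lee et al., 2019, Theorem 2). $\square$

## 5 Random targets

In this section we prove Theorem 1.5. The point of part 1 is that a cone with dense linear span can carry most of the mass of a Gaussian law with full support.

**Proof of part 1.** Let $\xi_0,\xi_1$ be standard normal variables and $B$ a Brownian motion, all independent. For $M>0$ and $x\in I=(-2,2)$ define
$$f(x)=\xi_0+\int_0^{1/2}g_s(x)\,(M\xi_1+B_s)\,ds,\qquad g_s(x)=\int_0^x\frac{dt}{1-st}.$$
This is a centered Gaussian function with analytic paths. On the event
$$M|\xi_1|>\max_{s\le1/2}|B_s|,$$
the density $M\xi_1+B_s$ has constant sign. There, $f$ or $-f$ belongs to $\mathcal C_{\arctan}(I)\subseteq\mathcal C_{\operatorname{erf}}(I)$, and Theorem 1.4 applies to all widths at once. The event has probability at least $1-\varepsilon$ if $M$ is large.

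It remains to determine the support. The pair $(\xi_0,M\xi_1+B)$ has full support in $\mathbb R\times C[0,\tfrac12]$, and $f$ is its image under a bounded linear map into $C^k[-1,1]$. It suffices to show that this map has dense range.

Let $\Lambda$ be a continuous linear functional that vanishes on the range. Then $\Lambda(1)=0$ and
$$0=\Lambda(g_s)=\sum_{i\ge0}\frac{s^i}{i+1}\Lambda(x^{i+1})\qquad(0\le s\le\tfrac12).$$
So $\Lambda$ vanishes on all polynomials, and $\Lambda=0$. The Hahn–Banach theorem completes the proof. $\square$

**Proof of part 2.** Lemma 3.3 and Proposition 4.1 provide the open set. A target with full support falls into it with positive probability, which gives the upper bound. Such a target also has full support in $L^2(\mu)$, so the lower bound follows from Proposition 6.1(2) below. $\square$

## 6 The cost remains Morse on the efficient domain

We finally verify that the positive conclusions of [BD] hold for our two activations. Thus the absence of minima is not caused by a degenerate parametrization.

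**Proposition 6.1 (Morse property and existence).** *In the univariate setting, let $\operatorname{supp}\mu$ be infinite, and let $f$ be Gaussian with full support in $L^2(\mu)$. For every $n\geq1$:*

1. *almost surely, every efficient critical point of $J_n$ has an invertible Hessian;*
2. *with positive probability, $J_n$ has an efficient local minimum.*

*Proof.* **Linear independence.** At an efficient parameter, the functions (2) are linearly independent in $L^2(\mu)$. Indeed, by analyticity any relation extends to an identity
$$\alpha_0+\sum_j\bigl(\alpha_j\psi(z_j)+\ell_j(x)\psi'(z_j)\bigr)=0\quad\text{on }\mathbb R,$$
with affine functions $\ell_j$. Differentiate it. For erf, the $j$-th summand becomes a polynomial times $e^{-z_j^2}$, and these Gaussians have distinct exponential orders of decay as $x\to+\infty$. For arctan, it becomes a rational function that vanishes at infinity and has poles only at $(-b_j\pm i)/w_j$, and these pairs of poles are distinct.

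In both cases each differentiated summand vanishes separately, so each original summand is constant. Its limits at $\pm\infty$ give $\alpha_j=0$. Then $\ell_j=0$ and $\alpha_0=0$.

**Proof of part 2.** In the terminology of [BD], the independence just shown says that efficient parameters are $(0,0,1)$-polynomially efficient. Their Theorem 5.1 assumes an analytic activation, compactly supported inputs, and a Gaussian target that lies in every $L^2(\mu)$-ball around a continuous function with positive probability. It states that every non-empty open set of such parameters contains a local minimum with positive probability. It therefore applies to the efficient domain. The same independence for tanh, needed in Remark 4.2, is [BD, Theorem 3.3] when the support contains an interval. For $n=1$ and any infinite support it follows from the zero count in that remark.

**Proof of part 1.** We use the classical Sard argument for distance functions (Milnor, 1963, §6; for networks, see Sontag, 1996). Fix an efficient $\theta_0$ and put $\xi_i=\langle f,\partial_i\Psi_{\theta_0}\rangle$. By linear independence and full support, the Gaussian vector $\xi$ has a density. Gaussian regression gives
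$$f=g+\sum_i\xi_ie_i,$$
where $g$ is independent of $\xi$ and the $e_i\in L^2(\mu)$ are deterministic with $\langle e_i,\partial_l\Psi_{\theta_0}\rangle=\delta_{il}$.

The matrix $A(\theta)_{li}=\langle e_i,\partial_l\Psi_\theta\rangle$ is invertible on a deterministic neighborhood $U$ of $\theta_0$. On $U$,
$$\tfrac12\nabla J_n(\theta)=A(\theta)\bigl(G(\theta)-\xi\bigr),\qquad G(\theta)=A(\theta)^{-1}\langle\Psi_\theta-g,\nabla\Psi_\theta\rangle .$$
Hence $J_n$ has a degenerate critical point in $U$ exactly when $\xi$ is a critical value of the smooth map $G$. Conditionally on $g$, this has probability zero by Sard's theorem. Countably many sets $U$ cover the efficient domain. $\square$

## References

- P.-A. Absil, R. Mahony and B. Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.
- F. Benning and S. Dereich (2025). In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods. arXiv preprint, April 2025.
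- D. Braess (1986). *Nonlinear Approximation Theory.* Springer.
- P. Cheridito, A. Jentzen and F. Rossmannek (2022). Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. *J. Nonlinear Sci.* 32. arXiv:2103.10922.
- D. Gallon, A. Jentzen and F. Lindner (2022). Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.
- J. B. Garnett and D. E. Marshall (2005). *Harmonic Measure.* Cambridge University Press.
- T. Hoffmann-Ostenhof, P. W. Michor and N. Nadirashvili (1999). Bounds on the multiplicity of eigenvalues for fixed membranes. *Geom. Funct. Anal.* 9.
- S. Ibragimov, I. Mukhammadiev and D. Salimova (2026). Landscape analysis for shallow neural networks: complete classification of critical points for cubic activation and affine target functions. arXiv:2607.15173.
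- A. T. Kalai, A. Moitra and G. Valiant (2010). Efficiently learning mixtures of two Gaussians. *Proc. STOC.*
- S. Karlin (1968). *Total Positivity.* Stanford University Press.
- J. Kranz, D. Gallon, S. Dereich and A. Jentzen (2025). SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 311–337.
- L.-H. Lim, M. Michałek and Y. Qi (2022). Best $k$-layer neural network approximations. *Constr. Approx.* 55. arXiv:1907.01507.
- F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner and J. Brea (2025). Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.
- J. Milnor (1963). *Morse Theory.* Princeton University Press.
- P. Petersen, M. Raslan and F. Voigtlaender (2021). Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21.
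- E. D. Sontag (1996). Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Adv. Comput. Math.* 5, 245–268.
- J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
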